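\documentclass[11pt]{article}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RE}{\mathrm{RE}(\vu \,\|\, \vq)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{All from Convexity: A Short Proof for AdaNormalHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit AdaNormalHedge, the parameter-free expert algorithm of \citet{LS15},
and give a short, self-contained proof of its regret bound.
The hard step of the original proof is an inequality for the potential function,
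imported from an earlier paper in which it takes a case analysis and a comparison of Taylor series.
We replace that step with a three-line computation,
based on $\cosh y \le e^{y^2/2}$ and the convexity of the exponential.
The rest of the proof follows from the joint convexity of the potential's exponent.
The algorithm and the leading constant are unchanged, and the bound is slightly smaller.
The same argument covers confidence-rated and sleeping experts,
and it removes the $\ln\ln T$ term from the guarantee of NormalHedge.DT.
\end{abstract}

\section{Introduction}
Prediction with expert advice, which goes back to \citet{LW94} and \citet{FS97} among others,
is a repeated game in which a player spreads a unit of weight over several experts
and then pays the weighted average of their losses.
The player is judged by its regret,
the amount by which its total loss exceeds that of a fixed mixture of the experts chosen in hindsight.

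A line of work starting with NormalHedge \citep{CFH09} asks for regret that adapts to this mixture without any tuning.
It led to NormalHedge.DT \citep{LS14} and then to AdaNormalHedge \citep{LS15}.
The main theorem of the last paper bounds the regret to every mixture at once,
in terms of its relative entropy to a prior and the total size of the instantaneous regrets.
The guarantees given there for small losses, stochastic losses, shifting competitors and pruning trees
all rest on this bound.

The original proof looks brief, but its central inequality is quoted from \citet[Lemma~2]{LS14}.
That inequality limits the average growth of the potential $\exp([R]_+^2/3C)$ over a step of $\pm 1$.
Its proof distinguishes four ranges of $R$,
and on the last one finds the sign of a derivative by comparing two Taylor series term by term.
We prove the theorem from scratch, with two simplifications (Section~\ref{sec:analysis}):
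\begin{enumerate}
\item We show that the average potential after a step of $\pm1$ is at most a weighted mean
of the old potential and the number $e$.
The proof is one chain of inequalities, with no cases and no derivatives.
This is our main contribution.

\item We treat the potential as a convex function of its two arguments jointly, and subtract $\ln(1+C)$ from it.
The prior-weighted sum of the corrected potentials never increases, so there are no error terms to add up.
Jensen's inequality then gives the regret bound.
\end{enumerate}
Nothing in the proof changes when the experts report confidences or fall asleep (Section~\ref{sec:sleeping}).

\paragraph{Related work.}
The overall plan, which is to reduce to steps of $\pm1$ by convexity and then bound a weighted sum of potentials,
belongs to \citet{LS14,LS15}.
We know of no other proof of their theorem, but several of our tools have been used for other algorithms.
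Our last step is the standard change-of-measure (Donsker--Varadhan) inequality.
It was applied to expert potentials by \citet{OP16}, and with a separate clock for each expert by \citet{JOWW17};
we claim no novelty for it.
\citet{OP16} also prove a one-step inequality for the potential $t^{-1/2}\exp(R^2/2t)$,
and \citet{HLPR20} derive an inequality of that kind from the same bound on $\cosh$ that we use.
A factor such as $t^{-1/2}$, however, puts $\ln T$ under the square root of the regret bound,
where AdaNormalHedge has $\ln\ln T$.
Our way of avoiding this loss is akin to a step of \citet{GSE14},
who pay for a change of learning rate by comparing two powers of a weight at a small additive cost.
Finally, second-order quantile bounds are known for Squint \citep{KE15}
and for recent variants of NormalHedge \citep{FHPQW26} and Squint \citep{Luo26}.
These algorithms use different weights, so their analyses do not give the theorem considered here.

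\section{The Expert Problem and AdaNormalHedge}\label{sec:setup}
There are $N$ experts and $T$ rounds.
In round $t$ the player picks a distribution $\vp_t$ on the experts,
sees a loss vector $\vl_t \in [0,1]^N$ chosen by an adversary, and pays $\hl_t = \vp_t\cdot\vl_t$.
For each expert $i$, put
\[
r_{t,i} = \hl_t - \ell_{t,i} \in [-1,1], \qquad
R_{t,i} = \sum_{\tau=1}^t r_{\tau,i}, \qquad
C_{t,i} = \sum_{\tau=1}^t |r_{\tau,i}|.
\]
The regret to a distribution $\vu$ is $R(\vu) = \vu\cdot\vR_T$.
Every pair $(R_{t,i},C_{t,i})$ lies in the convex cone $\K = \{(R,C) : |R|\le C\}$,
which is closed under the moves $(R,C)\mapsto(R\pm1,C+1)$.
On $\K$ define
\[
g(R,C) = \frac{[R]_+^2}{3C}, \qquad
\Phi(R,C) = e^{g(R,C)}, \qquad
w(R,C) = \frac{\Phi(R+1,C+1)-\Phi(R-1,C+1)}{2},
\]
with $g(0,0)=0$. The weight $w$ is nonnegative because the potential $\Phi$ is nondecreasing in $R$.

Given a prior distribution $\vq$, AdaNormalHedge plays
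\begin{equation}\label{equ:ANH}
p_{t,i} \propto q_i\, w(R_{t-1,i},C_{t-1,i}),
\end{equation}
and may play any distribution if all these numbers vanish.
NormalHedge.DT is the same rule with $t-1$ in place of $C_{t-1,i}$.
Theorem~1 of \citet{LS15} states that AdaNormalHedge satisfies, for every distribution $\vu$,
\begin{equation}\label{equ:original}
R(\vu) \le \sqrt{3(\vu\cdot\vC_T)\bigl(\RE + \ln B + \ln(1+\ln N)\bigr)},
\end{equation}
where $B = 1+\frac32\sum_i q_i\bigl(1+\ln(1+C_{T,i})\bigr)$,
which is at most $\frac52+\frac32\ln(1+T)$ since $C_{T,i}\le T$.
It also states that $\ln(1+\ln N)$ can be replaced by $1$ when $\vu$ is uniform on a set of experts.

\paragraph{Notation.}
Bold letters are vectors indexed by the experts, $\Delta_N$ is the set of distributions on the experts,
and $[x]_+=\max\{x,0\}$.
The relative entropy is $\RE = \sum_{i:\,u_i>0} u_i\ln(u_i/q_i)$.
When it is infinite, a bound containing it is read as vacuous.

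\section{A New Analysis: Averaging the Potential with $e$}\label{sec:analysis}
We prove the following form of the theorem.

\begin{theorem}\label{thm:ANH}
Let $B_0 = 1+\sum_i q_i\ln(1+C_{T,i})$. For every $\vu\in\Delta_N$, AdaNormalHedge satisfies
\begin{equation}\label{equ:regret}
R(\vu) \le \sqrt{3(\vu\cdot\vC_T)\bigl(\RE + \ln B_0\bigr)}.
\end{equation}
\end{theorem}

A sketch closes this section, and Appendix~\ref{app:ANH} has every detail.
Since $B_0\le B$, and both $\ln(1+\ln N)$ and $1$ are nonnegative,
Eq.~\eqref{equ:regret} implies Eq.~\eqref{equ:original} as well as its version for uniform competitors.
It therefore contains the whole of the original theorem.

Our key inequality says that a step of $\pm1$ can raise the potential on average only while the potential is below $e$.
If all experts share one clock, the same is true of the weighted sum of their potentials,
which then never passes $e$. This gives a by-product, proved in Appendix~\ref{app:DT}.

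\begin{theorem}\label{thm:DT}
For every $T$ and every $\vu\in\Delta_N$, NormalHedge.DT satisfies
$R(\vu)\le\sqrt{3T(\RE+1)}$.
\end{theorem}

Take $\vq$ uniform on all experts and $\vu$ uniform on the best $\lceil N\epsilon\rceil$ of them.
Then the regret to the $\lceil N\epsilon\rceil$-th best expert is at most $\sqrt{3T(\ln(1/\epsilon)+1)}$,
so the $\ln\ln T$ term of \citet[Corollary~2]{LS14} is unnecessary.
Bounds of this order were already known for other algorithms \citep{CV10,OP16,PLH22}.

\paragraph{Comparison to the proof of \citet{LS15}.}
Table~\ref{tab:proofs} lists what each proof needs at each stage.
The first row is where the difficulty lies, and where our argument is new.
The second and third rows are savings in bookkeeping.
The last row, which accounts for the removal of $\ln(1+\ln N)$, is the known change-of-measure argument.

\begin{table}[t]
\caption{Comparison of the two proofs}
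\label{tab:proofs}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.4cm}|p{4.9cm}|}
\hline
Stage & \citet{LS15} & This work \\
\hline
Steps of $\pm1$ & Four cases and a comparison of Taylor series, via \citet[Lemma~2]{LS14}
& $\cosh y\le e^{y^2/2}$ and convexity of $\exp$ \\
\hline
Smaller steps & Convexity checked on two intervals, with the truncation handled separately
& Joint convexity, from Eq.~\eqref{equ:sup} \\
\hline
Sum of errors & \citet[Lemma~14]{GSE14} & Not needed \\
\hline
Potential to regret & Sorting, Cauchy--Schwarz, a maximization over $\vu$, and Stirling's formula
& Jensen's inequality \\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Proof sketch of Theorem~\ref{thm:ANH}.}
Write $s=3(C+1)$ and $g=g(R,C)$.
The bound on $\cosh$ shows that the average of $\Phi(R\pm1,C+1)$ is at most $\exp\bigl(\frac1s+(1-\frac1s)g\bigr)$.
Discarding the term $-g/s$ would cost a factor $e^{1/s}$ per step, and a power of $T$ in total.
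We keep it, and read the exponent as a weighted mean of $1$ and $g$.
The average is then at most $\frac es+(1-\frac1s)\Phi(R,C)$, so the cost is additive and at most $(e-1)/s$.
This is less than the growth of $\ln(1+C)$.
As $\Phi-\ln(1+C)$ is convex, smaller steps follow by interpolation,
and we get $\sum_i q_i\Phi(R_{T,i},C_{T,i})\le B_0$.
Jensen's inequality turns this into $g(R(\vu),\vu\cdot\vC_T)\le\RE+\ln B_0$, which gives Eq.~\eqref{equ:regret}.

\section{Confidence-rated and Sleeping Experts}\label{sec:sleeping}
In the model of \citet{BM07}, expert $i$ opens round $t$ by announcing a confidence $\I_{t,i}\in[0,1]$,
and the player may put weight only on experts whose confidence is positive.
Sleeping experts are the case $\I_{t,i}\in\{0,1\}$.
The instantaneous regret becomes $r_{t,i}=\I_{t,i}(\hl_t-\ell_{t,i})$,
and $R_{t,i}$, $C_{t,i}$ and $R(\vu)$ are built from it as before.
For this model \citet{LS15} use the rule
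\begin{equation}\label{equ:confidence}
p_{t,i}\propto q_i\,\I_{t,i}\,w(R_{t-1,i},C_{t-1,i}).
\end{equation}
Our proof also gives their Theorem~3, with the same small improvement (see Appendix~\ref{app:ANH}).

\begin{theorem}\label{thm:confidence}
With confidence-rated experts, rule~\eqref{equ:confidence} satisfies Eq.~\eqref{equ:regret} for every $\vu\in\Delta_N$.
\end{theorem}

\appendix
\section{Complete Proofs of Theorems~\ref{thm:ANH} and~\ref{thm:confidence}}\label{app:ANH}
We use two textbook facts: Jensen's inequality, and $\cosh y\le e^{y^2/2}$ for all real $y$
(which holds because $(2k)!\ge 2^k k!$).
Everywhere on $\K$, including the origin,
\begin{equation}\label{equ:sup}
g(R,C)=\sup_{\eta\ge0}\,\bigl(2\eta R-3\eta^2C\bigr).
\end{equation}
As a supremum of linear functions, $g$ is convex on $\K$, and hence so is $\Phi=e^g$.
Let
\[
M(R,C)=\frac{\Phi(R+1,C+1)+\Phi(R-1,C+1)}{2},
\]
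so that $\Phi(R\pm1,C+1)=M(R,C)\pm w(R,C)$. The first lemma is the key inequality.

\begin{lemma}\label{lem:step}
For $(R,C)\in\K$ and $s=3(C+1)$, we have $M(R,C)\le\frac es+\bigl(1-\frac1s\bigr)\Phi(R,C)$.
\end{lemma}
\begin{proof}
Put $x=[R]_+$ and $g=g(R,C)$. Then $x^2=(s-3)g$ and $[R\pm1]_+\le|x\pm1|$. Therefore
\begin{align*}
M(R,C)
&\le \frac{e^{(x+1)^2/s}+e^{(x-1)^2/s}}{2}
 = e^{(x^2+1)/s}\cosh\frac{2x}{s} \\
&\le \exp\Bigl(\frac{x^2+1}{s}+\frac{2x^2}{s^2}\Bigr)
 = \exp\Bigl(\frac1s+\frac{(s+2)(s-3)}{s^2}\,g\Bigr) \\
&\le \exp\Bigl(\frac1s+\Bigl(1-\frac1s\Bigr)g\Bigr)
 \le \frac es+\Bigl(1-\frac1s\Bigr)e^g.
\end{align*}
The last line uses $(s+2)(s-3)=s^2-s-6$ and $g\ge0$, and then the convexity of $\exp$.
\end{proof}

The second lemma carries this inequality through the game.

\begin{lemma}\label{lem:total}
Under rule~\eqref{equ:ANH}, $\sum_i q_i\Phi(R_{T,i},C_{T,i})\le B_0$.
\end{lemma}
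\begin{proof}
The function $\Psi(R,C)=\Phi(R,C)-\ln(1+C)$ is convex on $\K$.
By Lemma~\ref{lem:step} and $\Phi\ge1$,
\[
M(R,C)-\Phi(R,C)\le\frac{e-1}{3(C+1)}\le\frac{\ln2}{C+1}\le\ln\frac{C+2}{C+1},
\]
where the last step is the chord bound $y\ln2\le\ln(1+y)$ for $y\in[0,1]$.
Hence $\Psi(R+\sigma,C+1)\le\Psi(R,C)+\sigma w(R,C)$ for $\sigma=\pm1$.
Now let $r=\sigma|r|\in[-1,1]$.
Since $(R+r,C+|r|)=(1-|r|)(R,C)+|r|(R+\sigma,C+1)$, convexity gives
\begin{equation}\label{equ:step}
\Psi(R+r,C+|r|)\le\Psi(R,C)+w(R,C)\,r.
\end{equation}
Let $Z_t\ge0$ be the sum of the unnormalized weights in round $t$. Whether or not $Z_t$ is zero,
\begin{equation}\label{equ:zero}
\sum_i q_i\,w(R_{t-1,i},C_{t-1,i})\,r_{t,i}=Z_t\sum_i p_{t,i}(\hl_t-\ell_{t,i})=0.
\end{equation}
By Eqs.~\eqref{equ:step} and~\eqref{equ:zero}, the sum $\sum_i q_i\Psi(R_{t,i},C_{t,i})$ is nonincreasing in $t$.
It starts at $\Psi(0,0)=1$, so it is at most $1$ at time $T$, which is the claim.
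\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ANH}]
Assume $\RE<\infty$, write $\Phi_i=\Phi(R_{T,i},C_{T,i})$, and let sums run over the $i$ with $u_i>0$.
By the convexity of $g$, the concavity of $\ln$, and Lemma~\ref{lem:total},
\[
g\bigl(R(\vu),\,\vu\cdot\vC_T\bigr)-\RE
\;\le\;\sum_i u_i\ln\frac{q_i\Phi_i}{u_i}
\;\le\;\ln\sum_i q_i\Phi_i
\;\le\;\ln B_0.
\]
Eq.~\eqref{equ:regret} follows because $R\le\sqrt{3C\,g(R,C)}$ on $\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
The game entered the argument above only through $|r_{t,i}|\le1$ and Eq.~\eqref{equ:zero}.
The former is still true. So is the latter, since now
$q_i\I_{t,i}w(R_{t-1,i},C_{t-1,i})=Z_tp_{t,i}$ and $r_{t,i}=\I_{t,i}(\hl_t-\ell_{t,i})$.
\end{proof}

The constant $3$ in the potential can be replaced by any $a>2$.
With $s=a(C+1)$ and $\theta=(a-2)/s\in(0,1)$, we have $(s+2)(s-a)\le(1-\theta)s^2$,
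so the chain in Lemma~\ref{lem:step} gives $M\le\theta e^{1/(a-2)}+(1-\theta)\Phi$.
Lemma~\ref{lem:total} then goes through with $\Psi=\Phi-\kappa\ln(1+C)$,
where $\kappa=(a-2)(e^{1/(a-2)}-1)/(a\ln2)$.
The modified algorithm thus satisfies Eq.~\eqref{equ:regret}
with $a$ in place of $3$ and $1+\kappa\sum_i q_i\ln(1+C_{T,i})$ in place of $B_0$.

\section{Proof of Theorem~\ref{thm:DT}}\label{app:DT}
\begin{proof}
The pairs $(R_{t,i},t)$ lie in $\K$, so we may set $S_t=\sum_i q_i\Phi(R_{t,i},t)$.
For $|R|\le t-1$ and $|r|\le1$, convexity gives
\[
\Phi(R+r,t)\le\tfrac{1+r}{2}\,\Phi(R+1,t)+\tfrac{1-r}{2}\,\Phi(R-1,t)=M(R,t-1)+w(R,t-1)\,r.
\]
Apply this with $R=R_{t-1,i}$ and $r=r_{t,i}$, and average over $i$ with weights $q_i$.
The terms containing $w$ sum to zero as in Eq.~\eqref{equ:zero}, and Lemma~\ref{lem:step} yields
\[
S_t\le\frac{e}{3t}+\Bigl(1-\frac1{3t}\Bigr)S_{t-1}.
\]
Since $S_0=1$, induction gives $S_T\le e$.
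The display in the proof of Theorem~\ref{thm:ANH},
with $T$ in place of each $C_{T,i}$ and $e$ in place of $B_0$, now gives the result.
\end{proof}

\end{document}
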